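# A short proof of the oracle properties for right-censored models on massive data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciuperca (2025) splits a right-censored sample of size $n$ into $K$ groups, computes an adaptive LASSO median estimator on each group, and combines them by a vote and an average. The main theorem of that paper asserts the oracle properties whenever $K=o(n)$. We show that it is false in this generality, and we give a short direct proof on the whole range where it is true. If $\lambda$ is the tuning parameter, this range is $\log K=o(\lambda)$ and $K\lambda=o(n^{1/2})$. The same proof covers every quantile index.

**Keywords:** massive data, right-censoring, adaptive LASSO, divide and conquer, leave-one-out.

## 1 Introduction

When a censored sample is too large to be fitted at once, one can fit it in groups and combine the results. Chen and Xie (2014) did this for penalized generalized linear models, selecting variables by a vote. Su et al. (2023) treated the accelerated failure time model by weighted least squares. On a single censored sample, the oracle properties of the adaptive LASSO of Zou (2006) were obtained by Shows et al. (2010) for the median and by Tang et al. (2012) for quantiles. Theorem 1 of Ciuperca (2025), a paper we denote by [C], states that these properties survive aggregation over any number $K=o(n)$ of groups.

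**That statement is false, so we prove a corrected one.** The argument in [C] has three gaps:

- It passes from correct selection in each group to a correct vote, without counting the groups that err.
- It drops the bias of the group estimators, which averaging does not reduce.
- It treats these estimators as independent, although they share one Kaplan–Meier curve.

The first two gaps each force an extra condition. We prove that these two conditions are necessary and sufficient. The limiting covariance for the median also needs a factor $1/4$. Section 2 says how we read the assumptions of [C]. The composite quantile and expectile variants are not treated.

The proof uses no earlier oracle theorem, and the single-sample result is its case $K=1$. The idea is that the Kaplan–Meier weights and the adaptive penalty together act on each group as a linear term added to the loss, and this term is nearly the same in all groups. For a deterministic linear term the groups are independent, and their bias is found by adding one observation. A convexity inequality then allows the term to be random. The only outside tools are textbook facts on Vapnik–Chervonenkis (VC) classes and counting-process martingales.

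The closest work is Volgushev et al. (2019). They show that averaging uncensored, unpenalized quantile estimators is valid for $K=o(n^{1/2}/\log n)$. From them we take the principle of bounding the mean of the Bahadur remainder separately. Our bound on that mean rests on a sign property of leave-one-out residuals, which appears in Gibbs et al. (2025b, Proposition 3.1), and on an exchangeability count used in conformal prediction (Gibbs et al., 2025a). The convexity inequality is cyclic monotonicity (Rockafellar, 1970, §24), used in the spirit of Pollard (1991). Lemma 1(b) is known (Stute, 1996), and we include a short proof.

Section 2 gives the model. Section 3 states the theorems, and Section 4 shows that their conditions cannot be weakened. All proofs are in Section 5.

## 2 Model and assumptions

Throughout, $\|\cdot\|$ is the Euclidean norm and $c$ is a positive constant that depends only on the model and may change between occurrences. "W.h.p." means with probability tending to 1.

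The model is
$$\log T_i=X_i^\top\beta^0+\varepsilon_i,\qquad i=1,\dots,n,$$
with $\beta^0\in\mathbb R^p$ and $p$ fixed. The set $\mathcal A=\{j:\beta^0_j\ne0\}$ has $q\ge1$ elements. We observe $X_i$, $Y_i=\min(T_i,\mathcal C_i)$ and $\delta_i=1_{T_i\le \mathcal C_i}$. The censoring time $\mathcal C_i>0$ has survival function $G_0$ and cumulative hazard $\Lambda=-\log G_0$.

Fix $\tau\in(0,1)$. In the numbering of [C], we assume:

- **(A1)–(A3)** The triples $(X_i,\varepsilon_i,\mathcal C_i)$ are i.i.d., and $\mathcal C$ is independent of $(X,\varepsilon)$.
- **(A4)** For some constant $B$, we have $T\le B$ almost surely and $G_0(B)>0$.
- **(A5)** $G_0$ is continuous.
- **(A6)–(A7)** $X$ is bounded and $\mathbb E[XX^\top]$ is positive definite.
- **(A8)** $\mathbb P[\varepsilon<0\mid X]=\tau$. The conditional density of $\varepsilon$ satisfies $f(0|X)\ge b_0>0$, $f(s|X)\le B_0$ and $|f(s|X)-f(0|X)|\le B_0|s|$.

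Two of these interpret the text of [C].

For (A4), [C] requires $\mathbb P[t\le T\le\mathcal C]\ge\zeta_0>0$ up to the maximum follow-up $B$. At $t=B$ this would give an atom to the continuous variable $T$. We keep the consequence $G_0(B)>0$ and let $B$ bound the failure times. This gives $\mathbb E[\delta/G_0(Y)\mid X,T]=1$, on which [C] also relies.

For (A8), [C] bounds $f'(0|x)$, and we read this as a uniform bound on the difference quotients. Our version follows from the printed one when $\varepsilon$ is independent of $X$. See also Remark 2.

Let $R(z)=\sum_i1_{Y_i\ge z}$. The Kaplan–Meier estimator of $G_0$ and the weights are
$$\widehat G_n(t)=\prod_{i:\,Y_i\le t}\Big(1-\frac1{R(Y_i)}\Big)^{1-\delta_i},\qquad \widehat W_i=\frac{\delta_i}{\widehat G_n(Y_i)},\qquad W_i=\frac{\delta_i}{G_0(Y_i)},$$
with $0/0=0$. (The exponent is misprinted as $\delta_i$ in [C].)

Split $\{1,\dots,n\}$ into fixed groups $\mathcal U_1,\dots,\mathcal U_K$ of size $N=n/K$. For a loss $\rho$, let $\widetilde\beta^{(k)}$ be any minimizer over $\mathbb R^p$ of $\sum_{i\in\mathcal U_k}\widehat W_i\,\rho(\log Y_i-X_i^\top\beta)$. Let $\widehat\beta^{(k)}$ be any minimizer of
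$$\sum_{i\in\mathcal U_k}\widehat W_i\,\rho(\log Y_i-X_i^\top\beta)+\lambda\sum_{j=1}^p\frac{|\beta_j|}{|\widetilde\beta^{(k)}_j|},$$
where $\widetilde\beta_j^{(k)}=0$ forces $\beta_j=0$. The tuning condition of [C], applied to samples of size $N$, is
$$\lambda\to\infty,\qquad\lambda=o(N^{1/2}).\tag{1}$$
It implies $K=o(n)$.

Given a threshold $1\le w\le K$, let $\check{\mathcal A}_n$ be the set of indices $j$ such that $\widehat\beta^{(k)}_j\ne0$ for at least $w$ groups. The aggregated estimator $\check\beta_n$ equals $K^{-1}\sum_k\widehat\beta^{(k)}$ on $\check{\mathcal A}_n$ and is zero elsewhere.

To describe its limit law, put
$$\Upsilon=\mathbb E[f(0|X)XX^\top],\qquad \varphi_i=X_{\mathcal A,i}(1_{\varepsilon_i<0}-\tau),$$
$$y(z)=\mathbb P[Y\ge z],\qquad h(z)=\mathbb E[\varphi_11_{T_1\ge z}],$$
$$M_i(t)=(1-\delta_i)1_{Y_i\le t}-\int_0^t1_{Y_i\ge z}\,d\Lambda(z),\qquad s_i=W_i\varphi_i+\int_0^B\frac{h}{y}\,dM_i .$$
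Since $y(z)=G_0(z)\mathbb P[T\ge z]$, the ratio $h/y$ is bounded. Hence the $s_i$ are i.i.d., bounded and centred. We write $V_\tau=\mathbb E[s_1s_1^\top]$, and $\Upsilon_{\mathcal A}$ for the $\mathcal A\times\mathcal A$ block of $\Upsilon$.

## 3 Estimators

### 3.1 Median method

Here $\tau=1/2$ and $\rho(x)=|x|$. The matrix called $V_{\mathcal A}$ in [C] is $4V_{1/2}$.

**Theorem 1.** *Assume (A1)–(A8), (1) and $\log K=o(\lambda)$. Then, for any thresholds $w$:*

*(i) $\mathbb P[\check{\mathcal A}_n=\mathcal A]\to1$, $\ \mathbb P[\check\beta_{n,\mathcal A^c}=0]\to1$ and $\|\check\beta_{n,\mathcal A}-\beta^0_{\mathcal A}\|=O_{\mathbb P}((K/n)^{1/2})$.*

*(ii) The convergence*
$$n^{1/2}(\check\beta_{n,\mathcal A}-\beta^0_{\mathcal A})\xrightarrow{\mathcal L}\mathcal N\big(0,\tfrac14\Upsilon_{\mathcal A}^{-1}V_{\mathcal A}\Upsilon_{\mathcal A}^{-1}\big)$$
*holds if and only if $K\lambda=o(n^{1/2})$.*

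The factor $1/4$, absent from [C], can be checked on the sample median. Without censoring and with $X=1$, we have $V_{\mathcal A}=1$, and the classical limiting variance is $1/(4f(0)^2)$.

### 3.2 Quantile method

Now $\tau$ is arbitrary and $\rho(x)=\rho_\tau(x)=x(\tau-1_{x<0})$. Put $b=(1/\beta^0_j)_{j\in\mathcal A}$. The next result corrects Theorem 2 of [C] and contains Theorem 1.

**Theorem 2.** *Assume (A1)–(A8), (1) and $\log K=o(\lambda)$. Then, for any thresholds $w$, the conclusions of Theorem 1(i) hold, and*
$$\check\beta_{n,\mathcal A}-\beta^0_{\mathcal A}=-\Upsilon_{\mathcal A}^{-1}\Big(\frac1n\sum_{i=1}^ns_i+\frac\lambda N\,b\Big)+o_{\mathbb P}\Big(n^{-1/2}+\frac\lambda N\Big).\tag{2}$$
*In particular, $n^{1/2}(\check\beta_{n,\mathcal A}-\beta^0_{\mathcal A})\xrightarrow{\mathcal L}\mathcal N(0,\Upsilon_{\mathcal A}^{-1}V_\tau\Upsilon_{\mathcal A}^{-1})$ if and only if $K\lambda=o(n^{1/2})$.*

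## 4 Choice of $\lambda$ and $K$

Take $K=N=n^{1/2}$, $\lambda=N^{2/5}$ and $w=\lfloor K^{1/2}\rfloor$. These sequences meet all the conditions of [C]. Yet by (2), $n^{1/2}\|\check\beta_{n,\mathcal A}-\beta^0_{\mathcal A}\|$ grows like $n^{1/5}$ in every model of Section 2. So part (ii) of the theorem in [C] is false. The next result shows that part (i) is false too.

**Proposition 3.** *Assume (1) and $w=O(K^{1/2})$, and suppose that $\log K=o(\lambda)$ fails. Then there is a model satisfying (A1)–(A8) in which the median method has $\liminf_n\mathbb P[\check{\mathcal A}_n=\mathcal A]=0$.*

Thus, under (1) and $w=O(K^{1/2})$, the median estimator has both oracle properties in all models **if and only if**
$$\log K=o(\lambda)\qquad\text{and}\qquad K\lambda=o(n^{1/2}).$$
Both conditions are automatic when $K$ is bounded. The choice $\lambda=(\log n)^2$ allows any $K=o(n^{1/2}/(\log n)^2)$. Remark 1 covers tuning parameters chosen from the data, for example by a BIC criterion.

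## 5 Proofs

Write $u=\beta-\beta^0$ and
$$L_k(u)=\sum_{i\in\mathcal U_k}W_i\,\rho_\tau(\varepsilon_i-X_i^\top u).$$
Define $\widehat L_k$ in the same way with $\widehat W_i$. This is the loss that group $k$ actually uses. Put
$$\xi_i(u)=W_iX_i(1_{\varepsilon_i<X_i^\top u}-\tau),\qquad g(u)=\mathbb E\,\xi_1(u),$$
$$\nu_k(u)=\sum_{i\in\mathcal U_k}\xi_i(u)-Ng(u),\qquad\Delta_k=\sup_u\|\nu_k(u)\|.$$
We first record three standard facts.

*The mean score.* We have $g(u)=\mathbb E\big[X\int_0^{X^\top u}f(s|X)\,ds\big]$, so (A6)–(A8) give
$$\|g(u)\|\le c\|u\|,\qquad\|g(u)-\Upsilon u\|\le c\|u\|^2,\qquad\|u\|\min(\|u\|,1)\le c\,u^\top g(u).\tag{3}$$
The last bound follows from the second for small $u$. It extends to all $u$ because $x\mapsto u^\top g(xu)$ is nondecreasing.

*Subgradients.* The subgradients of $L_k$ at $u$ are the sums $\sum_{i\in\mathcal U_k}W_iX_i\psi_i$. Here $\psi_i=1_{\varepsilon_i<X_i^\top u}-\tau$ if the residual $\varepsilon_i-X_i^\top u$ is nonzero, and $\psi_i\in[-\tau,1-\tau]$ otherwise. The same holds for $\widehat L_k$ with $\widehat W_i$. Given the design, the errors have a joint density, so almost surely no $u$ makes more than $p$ residuals vanish. Hence every subgradient $d$ of $L_k$ at $u$ satisfies
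$$\|d-Ng(u)-\nu_k(u)\|\le c.\tag{4}$$

*Fluctuations.* Half-spaces form a VC class, so each coordinate of $\xi_i(u)$ ranges over a uniformly bounded VC class of functions. The empirical process of such a class has a sub-Gaussian supremum and is asymptotically equicontinuous in $L^2$ (van der Vaart and Wellner, 1996, Theorems 2.6.7, 2.14.9 and 2.5.2). Since $\mathbb E\|\xi_1(u)-\xi_1(0)\|^2\le c\|u\|$, this gives, for all $x>0$ and any $\epsilon_N\to0$,
$$\mathbb P[\Delta_k>xN^{1/2}]\le ce^{-x^2/c},\qquad\sup_{\|u\|\le\epsilon_N}\|\nu_1(u)-\nu_1(0)\|=o_{\mathbb P}(N^{1/2}).\tag{5}$$

### 5.1 Three lemmas

**Lemma 1.** *(a) $\sum_{i=1}^n(\widehat W_i-W_i)^2=O_{\mathbb P}(1)$.*

*(b) $\sum_{i=1}^n\widehat W_i\varphi_i=\sum_{i=1}^ns_i+o_{\mathbb P}(n^{1/2})$.*

**Proof.** Include all the $(X_i,T_i)$ in the filtration at time $0$. By (A1)–(A3), the $M_i$ are orthogonal martingales with $d\langle M_i\rangle=1_{Y_i\ge z}\,d\Lambda$. Let $M=\sum_iM_i$ and
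$$Q(t)=\int_0^t\frac{\widehat G_n(z-)\,1_{R(z)>0}}{G_0(z)R(z)}\,dM(z).$$
Duhamel's identity states that $Q=1-\widehat G_n/G_0$ on $[0,\max_iY_i]$ (Fleming and Harrington, 1991, Theorem 3.2.3). Therefore
$$\widehat W_i-W_i=\widehat W_iQ(Y_i),\qquad\mathbb E\sum_iQ(Y_i)^2=\mathbb E\int_0^BR\,d\langle Q\rangle\le\frac{\Lambda(B)}{G_0(B)^2}.\tag{6}$$

(a) The sum $S=\sum_j(1-\delta_j)/R(Y_j)$ has mean at most $\Lambda(B)$. If $\delta_i=1$, each nontrivial factor of $\widehat G_n(Y_i)$ has $R(Y_j)\ge2$, so it is at least $e^{-2/R(Y_j)}$. Thus $\max_i\widehat W_i\le e^{2S}=O_{\mathbb P}(1)$, and (6) gives (a).

(b) Applying (6) twice gives $\sum_i(\widehat W_i-W_i)\varphi_i=\sum_iW_iQ(Y_i)\varphi_i+O_{\mathbb P}(1)$. Since $d(1/G_0)=d\Lambda/G_0$, integration by parts gives
$$W_iQ(Y_i)=\int_0^{Y_i}\frac{dQ}{G_0}-\int_0^B\frac Q{G_0}\,dM_i.$$
Multiplying by $\varphi_i$ and summing,
$$\sum_iW_iQ(Y_i)\varphi_i=\int_0^BH_n\,dM-\sum_i\varphi_i\int_0^B\frac Q{G_0}\,dM_i,\qquad H_n(z)=\frac{\widehat G_n(z-)}{G_0(z)^2}\,\frac{\sum_i\varphi_i1_{Y_i\ge z}}{R(z)}.$$

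The last sum of integrals is $O_{\mathbb P}(1)$. Indeed, replacing $Q(z)$ by $Q(z-)$ changes it by at most $cS$. By orthogonality and Doob's inequality, the result has second moment at most $c\,\mathbb E\sum_iQ(Y_i)^2\le c$.

The process $H_n$ is bounded and predictable. If $y(z)>0$, then $R(z)\to\infty$ and $\mathbb E\,Q(z)^2\to0$, so $H_n(z)\to h(z)/y(z)$ in probability by the law of large numbers. If $y(z)=0$, then $R(z)=0$ almost surely. By dominated convergence,
$$\frac1n\,\mathbb E\Big\|\int_0^B\Big(H_n-\frac hy\Big)dM\Big\|^2=\mathbb E\int_0^B\Big\|H_n-\frac hy\Big\|^2\,\frac Rn\,d\Lambda\to0 .\qquad\blacksquare$$

In the next two lemmas, and in Steps 2 and 3 below, we keep only the coordinates in $\mathcal A$. Thus $u\in\mathbb R^q$, and (3)–(5) hold with $\Upsilon_{\mathcal A}$ in place of $\Upsilon$.

For $t\in\mathbb R^q$, let $v_k(t)$ be the minimizer of least norm of $L_k(u)-t^\top u$ over the ball $\|u\|\le1$. Define the remainder
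$$r_k(t)=N\Upsilon_{\mathcal A}v_k(t)+\sum_{i\in\mathcal U_k}W_i\varphi_i-t .$$
For deterministic $t$, these remainders are i.i.d. over $k$.

**Lemma 2.** *If $t=O(N^{1/2})$ is deterministic, then $\mathbb E\|r_1(t)\|^2=o(N)$ and $\mathbb E\,r_1(t)=O(1)$.*

**Proof.** Number the group $1,\dots,N$ and write $v=v_1(t)$, $r=r_1(t)$. By optimality, $L_1$ has a subgradient $d$ at $v$ with $v^\top(d-t)\le0$, and with $d=t$ if $\|v\|<1$. By (3) and (4), $N\|v\|\le c(\Delta_1+\|t\|+1)$. Then (5) gives
$$\mathbb P[\|v\|=1]\le\mathbb E\|v\|^4=O(N^{-2}),\qquad\mathbb E\|r\|^4=O(N^2).\tag{7}$$
On the event $\|v\|<1$, (3)–(5) give
$$r=N(\Upsilon_{\mathcal A}v-g(v))+\nu_1(0)-\nu_1(v)+O(1)=o_{\mathbb P}(N^{1/2}).$$
With the fourth moment bound in (7), this proves the first claim.

For the second claim, add an independent observation, numbered $N+1$. Let $v'$ be defined like $v$ from all $N+1$ observations.

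*If $W_{N+1}>0$, the residuals of the new observation at $v$ and at $v'$ cannot have strictly opposite signs.* Otherwise this residual would vanish at some point between $v$ and $v'$. At that point the old objective is no larger than at $v'$, by convexity, and the new loss term is strictly smaller. This contradicts the minimality of $v'$.

The residual at $v$ is almost surely nonzero, by independence. The residual at $v'$ vanishes with probability at most $p/(N+1)$, because $v'$ is symmetric in the observations and at most $p$ residuals vanish. So $\xi_{N+1}(v)=\xi_{N+1}(v')$ except with probability $O(1/N)$, and
$$\mathbb E\,g(v)=\mathbb E\,\xi_{N+1}(v)=\frac1{N+1}\,\mathbb E\sum_{i=1}^{N+1}\xi_i(v')+O\Big(\frac1N\Big)=\frac tN+O\Big(\frac1N\Big).$$
The second equality uses symmetry again, and the third uses (4) and (7) for $v'$. Finally, (3) and (7) give
$$\mathbb E\,r=N\,\mathbb E\,g(v)-t+O(N\,\mathbb E\|v\|^2)=O(1).\qquad\blacksquare$$

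**Lemma 3.** *Let $z$ minimize $L_k(u)-t^\top u$ over the unit ball. If $\gamma>0$ and $\|t-a\|_\infty\le\gamma$, then*
$$\|z-v_k(a)\|_1\le2\sum_{\sigma\in\{-1,1\}^q}\sigma^\top\big(v_k(a+2\gamma\sigma)-v_k(a)\big).$$

**Proof.** Fix $\sigma$ and put $a'=a+2\gamma\sigma$, $v=v_k(a)$, $v'=v_k(a')$. Minimality gives
$$L_k(z)-L_k(v)\le t^\top(z-v),\quad L_k(v)-L_k(v')\le a^\top(v-v'),\quad L_k(v')-L_k(z)\le a'^\top(v'-z).$$
Adding these inequalities,
$$(a'-t)^\top(z-v)\le2\gamma\,\sigma^\top(v'-v).$$
The special case $t=a$, $z=v$ shows that every term of the sum in the lemma is nonnegative. When $\sigma$ is a sign vector of $z-v$, the left side is at least $\gamma\|z-v\|_1$. $\blacksquare$

### 5.2 Proof of Theorem 2

Put $\widetilde u_k=\widetilde\beta^{(k)}-\beta^0$ and $\widehat u_k=\widehat\beta^{(k)}-\beta^0$.

**Step 1: all the groups select $\mathcal A$.** By (4) and the Cauchy–Schwarz inequality, every subgradient $d$ of every $\widehat L_k$ at every $u$ satisfies
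$$\|d-Ng(u)\|\le D:=\max_k\Delta_k+cN^{1/2}\Big(1+\sum_{i=1}^n(\widehat W_i-W_i)^2\Big)^{1/2}.\tag{8}$$
By (5), a union bound and Lemma 1(a),
$$D^2=O_{\mathbb P}(N\log(2K))=o_{\mathbb P}(N\lambda).$$
By (1), we also have $D/N=o_{\mathbb P}(1)$ and, for large $n$, $\lambda\le D$. The rest of this step holds w.h.p. for all $k$ at once.

Taking $d=0$ in (8) and using (3) gives $\|\widetilde u_k\|\le cD/N$. In particular, $\widetilde\beta^{(k)}_j$ is bounded away from zero for $j\in\mathcal A$.

By optimality, $\widehat L_k$ has a subgradient $d$ at $\widehat u_k$ such that $|d_j|\le\lambda/|\widetilde\beta_j^{(k)}|$ for all $j$, and
$$d_j=-\lambda\,\mathrm{sgn}(\widehat\beta^{(k)}_j)/|\widetilde\beta^{(k)}_j|\quad\text{whenever }\widehat\beta^{(k)}_j\ne0.\tag{9}$$
So $|d_j|\le c\lambda$ for $j\in\mathcal A$, and $d_j\widehat u_{k,j}\le0$ for $j\notin\mathcal A$. Hence $\widehat u_k^\top d\le c\lambda\|\widehat u_k\|$. Now (3) and (8) give first $\|\widehat u_k\|\le cD/N$, and then $\|d\|\le cD$.

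It follows that $\widehat\beta^{(k)}_j$ has the sign of $\beta^0_j$ for $j\in\mathcal A$. If $\widehat\beta^{(k)}_j\ne0$ for some $j\notin\mathcal A$, then (9) would give
$$\lambda=|d_j|\,|\widetilde u_{k,j}|\le cD^2/N,$$
which fails w.h.p. Thus w.h.p. the vote is unanimous, $\check{\mathcal A}_n=\mathcal A$, and $\check\beta_n-\beta^0=K^{-1}\sum_k\widehat u_k$.

**Step 2: the groups share nearly the same linear term.** From now on we keep only the coordinates in $\mathcal A$. Put
$$m=\lambda+\frac{n^{1/2}}K=\lambda+\Big(\frac NK\Big)^{1/2},\qquad t^*=-\lambda b-\frac1K\sum_{i=1}^n(\widehat W_i-W_i)\varphi_i .$$
Then $m\to\infty$ and $m=O(N^{1/2})$. By Lemma 1(a) and Cauchy–Schwarz, $t^*=O_{\mathbb P}(m)$.

Write the subgradient in (9) as $d=\sum_{i\in\mathcal U_k}\widehat W_iX_i\psi_i$, and set $t_k=\sum_{i\in\mathcal U_k}W_iX_i\psi_i$. This is a subgradient of $L_k$ at $\widehat u_k$, so *$\widehat u_k$ minimizes $L_k(u)-t_k^\top u$*. We claim that
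$$\max_k\|t_k-t^*\|=o_{\mathbb P}(m).\tag{10}$$

By Step 1, $d=-\lambda b+o_{\mathbb P}(\lambda)$ uniformly in $k$. Also, w.h.p. $X_i\psi_i=\varphi_i$ for all $i$ with $|\varepsilon_i|>(\lambda/N)^{1/2}$, because $\max_k\|\widehat u_k\|=o_{\mathbb P}((\lambda/N)^{1/2})$. So, uniformly in $k$,
$$\Big\|t_k+\lambda b+\sum_{i\in\mathcal U_k}\alpha_i\Big\|\le c\sum_{i\in\mathcal U_k}\alpha_i'+o_{\mathbb P}(\lambda),$$
where
$$\alpha_i=(\widehat W_i-W_i)\varphi_i,\qquad\alpha_i'=|\widehat W_i-W_i|\,1_{|\varepsilon_i|\le(\lambda/N)^{1/2}}.$$

Condition on the unordered sample. This fixes $\widehat G_n$, and each group becomes a simple random sample of size $N$. The variance formula for sampling without replacement gives
$$\mathbb E\Big[\sum_{k=1}^K\Big\|\sum_{i\in\mathcal U_k}\alpha_i-\frac1K\sum_{i=1}^n\alpha_i\Big\|^2\ \Big|\ \text{unordered sample}\Big]\le\sum_{i=1}^n\|\alpha_i\|^2=O_{\mathbb P}(1),$$
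and likewise for $\alpha_i'$. So every group sum may be replaced by $K^{-1}$ times the full sum, with an error $O_{\mathbb P}(1)=o_{\mathbb P}(m)$ uniform in $k$.

Finally, by (A8) only $o_{\mathbb P}(n)$ of the $\alpha_i'$ are nonzero. Lemma 1(a) and Cauchy–Schwarz then give $K^{-1}\sum_i\alpha_i'=o_{\mathbb P}(n^{1/2}/K)$. This proves (10).

**Step 3: averaging.** Put $Z=K^{-1}\sum_{i=1}^nW_i\varphi_i$. For deterministic $a=O(m)$, Lemma 2 and independence give
$$\frac1K\sum_kr_k(a)=O(1)+o_{\mathbb P}\big((N/K)^{1/2}\big)=o_{\mathbb P}(m).$$
Equivalently,
$$\frac NK\sum_kv_k(a)=\Upsilon_{\mathcal A}^{-1}(a-Z)+o_{\mathbb P}(m).\tag{11}$$

Fix $\theta>0$, put $\gamma=\theta m$, and let $a^*$ be a point of the lattice $\gamma\mathbb Z^q$ nearest to $t^*$. The integer vector $a^*/\gamma$ is bounded in probability, so it lies in a fixed finite set with probability as close to 1 as we wish. Therefore (11) also holds at the random points $a^*$ and $a^*+2\gamma\sigma$.

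By (10), w.h.p. $\|t_k-a^*\|_\infty\le\gamma$ for all $k$. Apply Lemma 3 with $z=\widehat u_k$, sum over $k$, and use (11) on both sides:
$$\Big\|\frac NK\sum_k\widehat u_k-\Upsilon_{\mathcal A}^{-1}(t^*-Z)\Big\|\le c\,\theta m+o_{\mathbb P}(m).$$
Since $\theta$ is arbitrary and $c$ does not depend on it, the left side is $o_{\mathbb P}(m)$. By Lemma 1(b),
$$t^*-Z=-\lambda b-\frac1K\sum_{i=1}^n\widehat W_i\varphi_i=-\lambda b-\frac1K\sum_{i=1}^ns_i+o_{\mathbb P}(m).$$
Dividing by $N$ gives (2).

By (1), the right side of (2) is $O_{\mathbb P}(N^{-1/2})$, which completes (i). If $n^{1/2}\lambda/N=K\lambda/n^{1/2}$ tends to $0$, the normal limit follows from the central limit theorem. Otherwise this ratio tends to some $\kappa\in(0,\infty]$ along a subsequence. Along it, the normalized error either has a normal limit with mean $-\kappa\Upsilon_{\mathcal A}^{-1}b\ne0$, or tends to infinity in norm. $\blacksquare$

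### 5.3 Proof of Theorem 1

Since $|x|=2\rho_{1/2}(x)$, apply Theorem 2 with $\lambda/2$ in place of $\lambda$, and use $V_{1/2}=V_{\mathcal A}/4$. $\blacksquare$

**Remark 1.** Suppose each group chooses its own $\lambda_k$ from the data, within a deterministic interval $[\lambda_-,\lambda_+]$ such that $\log(2K)=o(\lambda_-)$ and $K\lambda_+=o(n^{1/2})$. Then both oracle properties still hold. Step 1 uses only $\lambda_+\le D$ and $D^2=o_{\mathbb P}(N\lambda_-)$. In Steps 2 and 3, take $m=n^{1/2}/K$ and omit $\lambda b$, since the penalty contributes $o_{\mathbb P}(m)$.

**Remark 2.** With (A8) as printed in [C], dominated convergence still gives $g(u)=\Upsilon u+o(\|u\|)$. Only the bound on $\mathbb E\,r_1(t)$ uses more than this. Running Steps 2 and 3 with $m=N^{1/2}$ therefore still proves (i), and proves (ii) for bounded $K$.

### 5.4 Proof of Proposition 3

Pass to a subsequence on which $\lambda\le A\log K$ for some constant $A>0$. On it, $K\to\infty$. Put $a=20A$.

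Take $p=2$ and $\beta^0=(1,0)^\top$. Let $X$, $\varepsilon$ and $\mathcal C$ be independent, with $X$ uniform on the two coordinate vectors, $\varepsilon$ uniform on $[-a,a]$, and $\mathcal C$ uniform on $[2B,3B]$, where $B=e^{1+a}$. Then (A1)–(A8) hold. The inequality printed as (A4) in [C] also holds for any smaller $B$, so the example does not depend on our reading of that assumption. No observation is censored, and all weights equal 1.

Consider one group. The two coordinates separate, and $\widetilde\beta_2$ is a median of the $\varepsilon_i$ with $X_{2i}=1$. By the optimality condition, $\widehat\beta_2\ne0$ as soon as
$$\sum_iX_{2i}\,\mathrm{sgn}(\varepsilon_i)>\lambda/|\widetilde\beta_2|.\tag{12}$$

Put $\ell=\lceil\lambda/a\rceil$, $x=a(\ell/N)^{1/2}$ and $\eta_i=X_{2i}\,\mathrm{sgn}(\varepsilon_i-x)$. The $\eta_i$ have mean $-\frac12(\ell/N)^{1/2}$ and variance tending to $\frac12$. Cut the group into $\ell$ blocks whose sizes differ by at most one. Since $N/\ell\to\infty$, the central limit theorem shows that the sum of the $\eta_i$ over a block exceeds $(N/\ell)^{1/2}$ with probability tending to
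$$\mathbb P[\mathcal N(-\tfrac12,\tfrac12)>1]>0.016>e^{-5}.$$
The blocks are independent. So, for large $n$, the event $\sum_i\eta_i>(N\ell)^{1/2}$ has probability at least $e^{-5\ell}\ge e^{-5}K^{-1/4}$.

On this event, more than half of the $\varepsilon_i$ with $X_{2i}=1$ exceed $x$, so $\widetilde\beta_2\ge x$. Moreover,
$$\sum_iX_{2i}\,\mathrm{sgn}(\varepsilon_i)\ge\sum_i\eta_i>(N\ell)^{1/2}=\frac{a\ell}x\ge\frac\lambda{\widetilde\beta_2},$$
which is (12).

The groups are independent, so the number of votes for $j=2$ is at least a binomial variable with mean at least $e^{-5}K^{3/4}$. By Chebyshev's inequality, it exceeds $w=O(K^{1/2})$ w.h.p. Hence $2\in\check{\mathcal A}_n$ w.h.p. along the subsequence. $\blacksquare$
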